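# GENERALIZATION OF MULTI-AGENT KERNEL APPROXIMATION: A GRAM MATRIX APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Khanduri et al. (2022) showed that agents holding $N$ samples in total can reach excess risk $\mathcal O(1/\sqrt N)$ in kernel ridge regression after one exchange of random sketches. Their theorem covers generalized inner-product (GIP) kernels and random features (RF) kernels. We give a short proof for both families, with smaller constants and no lower bound on $N$. The observation behind it is that the approximate Gram matrix need only be accurate on a single vector. The rest is a bias–variance decomposition. The only external tools are the Hoeffding and Bernstein inequalities for vectors, which are applied to three sums. A variant of the argument removes the hypothesis that the approximate GIP kernel is positive definite.

## 1 INTRODUCTION

Kernel regression is hard to decentralize because the Gram matrix couples samples held by different agents. In the method of Khanduri et al. (2022), each agent broadcasts $P$ random measurements per sample and then solves a ridge regression problem with the estimated kernel. Their main result, Theorem 4.3, gives excess risk $\mathcal O(1/\sqrt N)$ with high probability. It takes $P$ of order $N$ for GIP kernels and of order $\sqrt N\log N$ for RF kernels. (We use the numbering of the review version of that paper.)

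Their proof follows Rudi & Rosasco (2017). It splits the error into four terms, compares population and empirical versions of several operators, and imports or adapts eight results of that work. One of these rests on a Bernstein inequality for non-commuting operators. This suggests a question.

**(Q)** How much must be known about the approximate kernel in order to prove that it generalizes?

We show that, apart from boundedness and positivity, it is enough to bound one number:

$$\mathbf f^T(\mathbf K_P+N\lambda I)^{-1}\mathbf f. \tag{1}$$

Here $\mathbf K_P$ is the approximate Gram matrix, $\lambda$ is the ridge parameter, and $\mathbf f$ lists the values of the regression function at the training inputs. Our contributions are as follows.

**[One vector suffices]** We bound (1) by comparing the exact and approximate Gram matrices on one vector, which does not depend on the sketch. This is the only step that distinguishes the two kernel families. The proof uses no integral operators and no non-commutative concentration inequality.

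**[The full theorem]** We recover Theorem 4.3 of Khanduri et al. (2022) and its quantitative form, their Theorem H.9, including the logarithmic dependence on the confidence level. The complete proof is Appendix B.

**[The hypotheses]** Two supplements, neither needed for that proof, examine the assumptions. Appendix C removes positive definiteness of the approximate GIP kernel. Appendix D determines when the regression function must be assumed to lie in the hypothesis space.

Table 1: High-probability proofs of the $\mathcal O(1/\sqrt N)$ rate. The orders of $P$ are for a fixed confidence level. Appendix A gives details and credits.

| Analysis | $P$ for GIP | $P$ for RF | What has to be controlled |
|---|---|---|---|
| Rudi & Rosasco (2017) | – | $\sqrt N\log N$ | Preconditioned integral and covariance operators |
| Khanduri et al. (2022) | $N$ | $\sqrt N\log N$ | The same, and the GIP integral operator |
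| Lanthaler & Nelsen (2023) | – | $\sqrt N$ | A Monte Carlo comparator, the norm of the noisy estimator, a uniform generalization gap |
| This work | $N$ | $\sqrt N$ | Three sums of bounded independent vectors |

**Notations:** We write $\|\cdot\|$ for a Euclidean or Hilbert norm, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. For a function $h$ of the input, $\|h\|_\rho^2=\mathbb E\,h(x)^2$ and $\|h\|_N^2=\frac1N\sum_i h(x_i)^2$ are the population and empirical norms. Kernels are measurable and Hilbert spaces are separable. Throughout, $\delta\in(0,1)$ and

$$t=\log(6/\delta)>1.$$

## 2 PROBLEM STATEMENT

Each of $M$ agents holds $n=N/M$ samples. Together these form an i.i.d. sample $(x_i,y_i)_{i=1}^N$ from a distribution on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$. Let $\rho$ be the law of $x$, and let $f_*(x)=\mathbb E[y\mid x]$. The loss $\mathcal L(f)=\frac12\mathbb E(f(x)-y)^2$ satisfies

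$$\mathcal L(f)-\mathcal L(f_*)=\tfrac12\|f-f_*\|_\rho^2. \tag{2}$$

Let $k$ be a positive definite kernel, meaning that all its Gram matrices are symmetric positive semidefinite. Denote its reproducing kernel Hilbert space (RKHS) by $\mathcal H$, and put $\mathbf K=[k(x_i,x_j)]_{i,j}$. The agents seek a predictor whose loss is close to $\inf_{h\in\mathcal H}\mathcal L(h)$, without exchanging their inputs.

## 3 THE ALGORITHM

We recall the two kernel families and the estimator of Khanduri et al. (2022).

**Definition 3.1 (GIP kernel).** A GIP kernel has the form $k(x,x')=g(\psi(x,x'),\|x\|,\|x'\|)$, where $\psi(x,x')\in[0,\pi]$ is the angle between the nonzero vectors $x$ and $x'$.

**Definition 3.2 (RF kernel).** An RF kernel has the form $k(x,x')=\mathbb E_\omega[\zeta(x,\omega)\zeta(x',\omega)]$ for a real function $\zeta$ and a random parameter $\omega$ (Rahimi & Recht, 2008).

### 3.1 Multi-agent kernel approximation

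For a GIP kernel, take $\omega\sim\mathcal N(0,I_d)$ and $\zeta(x,\omega)=\mathbb 1[\omega^Tx\ge0]$. In either case the agents share i.i.d. draws $\omega_1,\dots,\omega_P$, independent of the data, and broadcast the values $\zeta(x_i,\omega_\ell)$. Set

$$q_P(x,x')=\frac1P\sum_{\ell=1}^P\zeta(x,\omega_\ell)\zeta(x',\omega_\ell),\qquad q=\mathbb E_\omega\, q_P.$$

**[RF kernel]** Here $k=q$, and the approximation is $k_P=q_P$.

**[GIP kernel]** Two half-spaces whose normals make an angle $\psi$ meet in a wedge of angle $\pi-\psi$. Rotational symmetry therefore gives $\psi=\pi-2\pi q$. The approximation is

$$k_P(x,x')=g(\psi_P(x,x'),\|x\|,\|x'\|),\qquad \psi_P=|\pi-2\pi q_P|\in[0,\pi].$$

### 3.2 The optimization step

Put $\mathbf K_P=[k_P(x_i,x_j)]_{i,j}$ and $\mathbf k_P(x)=(k_P(x,x_i))_i$. Once the labels $\mathbf y=(y_i)_i$ have been exchanged, each agent computes

$$\hat f_P(x)=\mathbf k_P(x)^T\mathbf A^{-1}\mathbf y,\qquad \mathbf A=\mathbf K_P+N\lambda I. \tag{3}$$

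This is the output of their Algorithm 2, Option I.

## 4 MAIN RESULTS

We work under the hypotheses of Khanduri et al. (2022).

**Assumption 1.** For some $\kappa\ge1$, both $|k|$ and $|k_P|$ are bounded by $\kappa^2$.

**Assumption 2.** In the GIP case, $g$ is $G$-Lipschitz in its first argument.

**Assumption 3.** Almost surely, $|y|\le R$.

**Assumption 4.** The regression function $f_*$ belongs to $\mathcal H$, and $\|f_*\|_{\mathcal H}\le R$.

**Assumption PD.** The kernel $k_P$ is positive definite. Its RKHS is denoted by $\mathcal H_P$.

Assumption 4 is their Assumption 4 as they spell it out in their Assumption 5. There they identify the minimizer of $\mathcal L$ over $\mathcal H$ with $f_*$, and require $f_*=K^{1/2}h$ with $\|h\|_\rho\le R$, where $K$ is the integral operator of $k$. This is the usual description of the ball of radius $R$ in $\mathcal H$. Appendix D treats the weaker condition that a minimizer merely exists. Assumption PD is their standing hypothesis from Remark 3 and Appendix F, and it is automatic for RF kernels.

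Our only condition on the parameters is

$$P\ge\frac{8\pi^2G^2\,t}{\lambda^2}\quad\text{(GIP)},\qquad\qquad P\ge\frac{12\kappa^2\,t}{\lambda}\quad\text{(RF)}. \tag{4}$$

It enters through the following lemma.

**Lemma 4.1 (Kernel approximation).** *Under the assumptions above and (4), with probability at least $1-\delta/3$,*

$$\mathbf f^T\mathbf A^{-1}\mathbf f\le\tfrac32R^2,\qquad\text{where }\mathbf f=(f_*(x_i))_i.$$

This quadratic form controls both the training error and the norm of the predictor fitted to noiseless labels, and hence its test error. The label noise can be bounded without any information about the accuracy of $k_P$. Together these facts give the theorem.

**Theorem 4.2 (Generalization performance).** *Let $N\ge1$ and $\lambda>0$. Under the assumptions above and (4), with probability at least $1-\delta$,*

$$\mathcal L(\hat f_P)-\inf_{h\in\mathcal H}\mathcal L(h)\;\le\;R^2\left(\frac{3\lambda}{2}+15\kappa^2\sqrt{\frac tN}+\frac{2\kappa^2t}{N\lambda}\right)\;\le\;3R^2\lambda+\frac{40R^2\kappa^4t}{N\lambda}. \tag{5}$$

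**Corollary 1 (Rate and communication).** *Take $\lambda=1/\sqrt N$. Let $P\ge8\pi^2G^2Nt$ for a GIP kernel, or $P\ge12\kappa^2\sqrt N\,t$ for an RF kernel. Then, with probability at least $1-\delta$,*

$$\mathcal L(\hat f_P)-\inf_{h\in\mathcal H}\mathcal L(h)\le\frac{19R^2\kappa^2\log(6/\delta)}{\sqrt N}.$$

*For fixed $\delta$, it therefore suffices for each agent to send a sketch of $\mathcal O(N^2/M)$ bits (GIP) or $\mathcal O(N\sqrt N/M)$ real values (RF), along with its labels and, for unnormalized GIP inputs, their norms.*

Corollary 1 contains Theorem 4.3 of Khanduri et al. (2022). We compare the parameters at the end of Appendix B.

# APPENDIX

## A RELEVANT LITERATURE

The RF rate with $\sqrt N\log N$ features is due to Rudi & Rosasco (2017), and Li et al. (2021) refined the logarithm. Both use matrix or operator concentration. Both also obtain faster rates under further assumptions, which we do not address.

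Lanthaler & Nelsen (2023) removed the logarithm and the use of matrix concentration, so neither of these improvements is new here. They bound the regularized empirical risk and the coefficient norm of the noisy estimator, and then its generalization gap. Their result allows vector outputs, unbounded noise and misspecification. It requires $N\ge\lambda^{-2}\log(16/\delta)$ and does not cover the GIP approximation. We also pass from empirical to population error, but only for the noiseless fit. For that fit, a single identity gives both the empirical error and the norm.

The quadratic form (1) comes from fixed-design analysis. Building on Bach (2013) and El Alaoui & Mahoney (2015), Avron et al. (2017, Lemma 2) use it to bound the in-sample bias. They control it through a spectral approximation of the whole Gram matrix.

Cortes et al. (2010) and Wang (2019) compare approximate and exact ridge predictors directly. Wang's work is the closest to Lemma 4.1. It contains, in matrix form, the second-moment estimate in our RF case, and it also compares empirical and population covariances. Its conclusion is averaged over the features and concerns the distance between the two predictors.

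Concentration of covariances in Hilbert–Schmidt norm is standard (De Vito et al., 2005; Smale & Zhou, 2007). So is the bias–variance decomposition, which Mourtada & Rosasco (2022) use in a short analysis of exact ridge regression in expectation.

What we add is the way these ingredients are combined. Lemma 4.1 replaces spectral approximation by an estimate for one vector. Lemma B.5 works in $\mathcal H_P\oplus\mathcal H$, so that $k_P$ is never compared with $k$ outside the training set. Lemma B.4 uses a deterministic bound on the prediction weights, so that the noise term needs no covariance estimate.

## B GENERALIZATION PERFORMANCE: PROOF OF THEOREM 4.2

We first state the one result that we quote.

**Proposition B.1 (Pinelis, 1994, Theorems 3.5 and 3.4).** *Let $X_1,\dots,X_m$ be independent mean-zero random vectors in a separable Hilbert space. Each of the following holds with probability at least $1-2e^{-t}=1-\delta/3$.*

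1. *(Hoeffding) If $\|X_i\|\le b_i$, then $\|\sum_iX_i\|^2\le2t\sum_ib_i^2$.*
2. *(Bernstein) If $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le V$, then $\|\sum_iX_i\|\le\sqrt{2Vt}+\frac23bt$.*

Part 2 is the usual consequence of the Bennett bound in Pinelis's Theorem 3.4, obtained from $(1+s)\log(1+s)-s\ge s^2/(2+2s/3)$.

Next come two elementary lemmas. The first bounds ridge coefficients, and the second compares population and empirical norms.

**Lemma B.2.** *Let $k_0$ be a positive definite kernel with Gram matrix $\mathbf K_0$. Let $h$ belong to its RKHS, and put $\mathbf h=(h(x_i))_i$. If $\mathbf B\succeq\mathbf K_0+\mu I$ with $\mu>0$, then $v=\mathbf B^{-1}\mathbf h$ satisfies*

$$v^T\mathbf K_0v\le v^T\mathbf h\le\|h\|^2,\qquad \|v\|^2\le\frac{\|h\|^2}{4\mu}.$$

*Proof.* The function $\sum_iv_ik_0(x_i,\cdot)$ has norm $s=(v^T\mathbf K_0v)^{1/2}$, and its inner product with $h$ is $v^T\mathbf h$. Hence

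$$s^2+\mu\|v\|^2\le v^T\mathbf Bv=v^T\mathbf h\le s\|h\|.$$

It follows that $s\le\|h\|$ and $\mu\|v\|^2\le s(\|h\|-s)\le\|h\|^2/4$. ∎

**Lemma B.3.** *Let $\Psi$ be a map from $\mathcal X$ to a Hilbert space, independent of the sample, with $\|\Psi(x)\|^2\le c$. With probability at least $1-\delta/3$, all functions $h=\langle w,\Psi(\cdot)\rangle$ satisfy*

$$\|h\|_\rho^2\le\|h\|_N^2+3c\sqrt{t/N}\,\|w\|^2.$$

*Proof.* The tensors $Z_i=\Psi(x_i)\otimes\Psi(x_i)$ have Hilbert–Schmidt norm at most $c$. By Hoeffding's inequality, $D=\frac1N\sum_i(\mathbb EZ_i-Z_i)$ has norm at most $2c\sqrt{2t/N}\le3c\sqrt{t/N}$ with the stated probability. Finally, $\|h\|_\rho^2-\|h\|_N^2=\langle D,w\otimes w\rangle$. ∎

**Proof of Lemma 4.1.** Condition on the inputs. The vector $u=(\mathbf K+N\lambda I)^{-1}\mathbf f$ is then fixed, and Lemma B.2 gives

$$u^T\mathbf Ku\le u^T\mathbf f\le R^2,\qquad \|u\|\le\frac{R}{2\sqrt{N\lambda}}. \tag{6}$$

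Put $\xi=(\mathbf K-\mathbf K_P)u$. We claim that, with probability at least $1-\delta/3$,

$$\|\xi\|\le\tfrac12R\sqrt{N\lambda}. \tag{7}$$

The claim proves the lemma, because $\mathbf f=\mathbf Au+\xi$ and $\mathbf A\succeq N\lambda I$ give

$$\mathbf f^T\mathbf A^{-1}\mathbf f=u^T\mathbf f+u^T\xi+\xi^T\mathbf A^{-1}\xi\le R^2+\tfrac14R^2+\tfrac14R^2.$$

To prove the claim, write $z_\ell=(\zeta(x_i,\omega_\ell))_i\in\mathbb R^N$.

*(i) GIP kernel.* Assumption 2 gives $|k_P-k|\le2\pi G|q_P-q|$. The matrices $z_\ell z_\ell^T-\mathbb Ez_\ell z_\ell^T$ have entries in $[-1,1]$, so their Frobenius norms are at most $N$. By Hoeffding's inequality and (4),

$$\|\mathbf K-\mathbf K_P\|_F\le2\pi GN\sqrt{2t/P}\le N\lambda.$$

Together with (6), this gives (7).

*(ii) RF kernel.* We have $|\zeta(x_i,\omega)|\le\kappa$ almost surely, since otherwise $k_P(x_i,x_i)>\kappa^2$ with positive probability. Thus $\|z_\ell\|^2\le N\kappa^2$. The i.i.d. vectors $Y_\ell=(z_\ell^Tu)z_\ell$ have average $\mathbf K_Pu$ and mean $\mathbf Ku$. They satisfy

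$$\|Y_\ell-\mathbb EY_\ell\|\le2N\kappa^2\|u\|,\qquad \mathbb E\|Y_\ell\|^2\le N\kappa^2\,u^T\mathbf Ku\le N\kappa^2R^2.$$

Put $s=\kappa^2t/(P\lambda)\le1/12$. Bernstein's inequality and (6) give

$$\|\xi\|\le R\sqrt{N\lambda}\,\big(\sqrt{2s}+\tfrac23s\big)\le\tfrac12R\sqrt{N\lambda}.\qquad∎$$

We now decompose the error. Let $\varepsilon_i=y_i-f_*(x_i)$, and let $a(x)=\mathbf A^{-1}\mathbf k_P(x)$ be the vector of prediction weights. The fit to noiseless labels is $\bar f(x)=a(x)^T\mathbf f$. By (3),

$$\hat f_P-f_*=\underbrace{\textstyle\sum_i\varepsilon_ia_i(\cdot)}_{\text{term(A)}}+\underbrace{\bar f-f_*}_{\text{term(B)}}. \tag{8}$$

### Bound for term(A)

**Lemma B.4.** *With probability at least $1-\delta/3$, $\ \|\mathrm{term(A)}\|_\rho^2\le2R^2\kappa^2t/(N\lambda)$.*

*Proof.* Condition on the inputs and the $\omega_\ell$. The functions $a_i$ are then fixed, while the $\varepsilon_i$ are independent, centered and bounded by $2R$. Hoeffding's inequality in $L_2(\rho)$ gives

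$$\|\mathrm{term(A)}\|_\rho^2\le8R^2t\int\|a(x)\|^2\,d\rho(x). \tag{9}$$

Lemma B.2, applied to $h=k_P(x,\cdot)\in\mathcal H_P$, gives $\|a(x)\|^2\le\kappa^2/(4N\lambda)$ for every $x$. ∎

### Bound for term(B)

**Lemma B.5.** *With probability at least $1-2\delta/3$, $\ \|\mathrm{term(B)}\|_\rho^2\le\frac32R^2\lambda+15R^2\kappa^2\sqrt{t/N}$.*

*Proof.* Let $\alpha=\mathbf A^{-1}\mathbf f$, so that $\bar f=\sum_i\alpha_ik_P(x_i,\cdot)$ and $\mathbf f-\mathbf K_P\alpha=N\lambda\alpha$. On the event of Lemma 4.1,

$$\|\bar f-f_*\|_N^2+\lambda\|\bar f\|_{\mathcal H_P}^2=N\lambda^2\|\alpha\|^2+\lambda\alpha^T\mathbf K_P\alpha=\lambda\,\mathbf f^T\mathbf A^{-1}\mathbf f\le\tfrac32R^2\lambda. \tag{10}$$

In the space $\mathcal H_P\oplus\mathcal H$, put

$$\Psi(x)=(k_P(x,\cdot),k(x,\cdot)),\qquad w=(\bar f,-f_*).$$

Then $\bar f-f_*=\langle w,\Psi(\cdot)\rangle$. By (10), its squared empirical norm is at most $\frac32R^2\lambda$, and $\|w\|^2\le\frac52R^2$. The map $\Psi$ depends only on the $\omega_\ell$, so Lemma B.3 applies with $c=2\kappa^2$ and gives the result. ∎

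### Combining the bounds

By (2) and (8), the excess risk is at most $\|\mathrm{term(A)}\|_\rho^2+\|\mathrm{term(B)}\|_\rho^2$. Lemmas B.4 and B.5 and a union bound give the first inequality of (5). The second follows from $\kappa\ge1$ and

$$15\kappa^2\sqrt{t/N}\le\frac{3\lambda}2+\frac{75\kappa^4t}{2N\lambda}.$$

This proves Theorem 4.2. Setting $\lambda=1/\sqrt N$ gives Corollary 1, since each sketch has $NP/M$ entries. ∎

**Comparison of parameters.** Among their hypotheses, Theorems 4.3 and H.9 of Khanduri et al. (2022) require

$$P\ge\frac{288\pi^2G^2}{\lambda^2}\log\frac{16}\delta\quad\text{(GIP)},\qquad P\ge\frac{72\kappa^2}{\lambda}\log\frac{128\kappa^2}{\lambda\delta}\quad\text{(RF)}.$$

The first theorem has $\lambda=1/\sqrt N$ and the second has $\lambda\le\frac34\|K\|$. In both cases $\lambda\le\kappa^2$, so (4) holds. The bound in Theorem H.9 is at least $3R^2\lambda+648R^2\kappa^4\log(16/\delta)/(N\lambda)$, which exceeds (5). Both theorems therefore follow.

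## C THE GIP KERNEL WITHOUT POSITIVE DEFINITENESS

Assumption PD is restrictive for GIP kernels. Suppose that $\mathcal X$ contains a unit circle centered at the origin and that $g(\cdot,1,1)$ is strictly decreasing, as it is for the Gaussian kernel. Let $S(x)=\{\ell:\omega_\ell^Tx\ge0\}$, and fix two antipodal points on the circle.

With probability tending to one as $P\to\infty$, one of these points has $|S|\ge P/2+1$ and the other has $|S|\le P/2-1$. Along the circle, $S$ almost surely changes by one element at a time. Hence there are $x,x'$ with $S(x')\subsetneq S(x)$ and $|S(x')|\ge P/2$. For this pair, $\psi_P(x,x')=\psi_P(x',x')<\psi_P(x,x)$, and so

$$k_P(x,x)+k_P(x',x')-2k_P(x,x')<0.$$

The estimator (3) generalizes nonetheless. Below, $g$ is taken to be symmetric in its last two arguments, so that $k_P$ is symmetric.

**Theorem C.1.** *For a GIP kernel, suppose that Assumptions 1–4 hold, that $0<\lambda\le\kappa^2$, and that $P\ge64\pi^2G^2t/\lambda^2$. With probability at least $1-\delta$, the matrix $\mathbf A$ is invertible and*

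$$\mathcal L(\hat f_P)-\mathcal L(f_*)\le3R^2\lambda+\frac{42R^2\kappa^4t}{N\lambda}.$$

*Proof.* Condition on the inputs, and let $\hat\rho$ be their empirical measure. In $L_2((\rho+\hat\rho)\otimes\hat\rho)$, the function $q_P-q$ is an average of $P$ independent centered vectors of norm at most $\sqrt2$. By Hoeffding's inequality, with probability at least $1-\delta/3$, the norm of $k_P-k$ in this space is at most $4\pi G\sqrt{t/P}\le\lambda/2$.

Write $\mathbf k(x)=(k(x,x_i))_i$ and $\mathbf e(x)=\mathbf k_P(x)-\mathbf k(x)$. On this event,

$$\|\mathbf K_P-\mathbf K\|_F\le\frac{N\lambda}2,\qquad\int\|\mathbf e(x)\|^2d\rho\le\frac{N\lambda^2}4. \tag{11}$$

In particular $\mathbf A\succeq\mathbf K+\frac{N\lambda}2I$, so Lemma B.2 applies to $\mathbf A$ with the exact kernel $k$.

*Term(A).* Lemma B.2 gives $\|\mathbf A^{-1}\mathbf k(x)\|^2\le\kappa^2/(2N\lambda)$, and (11) gives $\int\|\mathbf A^{-1}\mathbf e\|^2d\rho\le1/N$. Therefore

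$$\int\|a\|^2d\rho\le\frac{\kappa^2}{N\lambda}+\frac2N\le\frac{3\kappa^2}{N\lambda}.$$

By (9), $\|\mathrm{term(A)}\|_\rho^2\le24R^2\kappa^2t/(N\lambda)$ outside a further event of probability at most $\delta/3$.

*Term(B).* Let $\alpha=\mathbf A^{-1}\mathbf f$ and $h=\sum_i\alpha_ik(x_i,\cdot)$. Lemma B.2 gives $\|\alpha\|^2\le R^2/(2N\lambda)$ and

$$\|h-f_*\|_{\mathcal H}^2=\alpha^T\mathbf K\alpha-2\alpha^T\mathbf f+\|f_*\|_{\mathcal H}^2\le R^2.$$

We have $\bar f-h=\alpha^T\mathbf e(\cdot)$ and $\mathbf f-\mathbf K\alpha=(\mathbf K_P-\mathbf K+N\lambda I)\alpha$. Hence (11) gives

$$\|\bar f-h\|_\rho^2\le\tfrac18R^2\lambda,\qquad\|h-f_*\|_N^2\le\tfrac98R^2\lambda.$$

Apply Lemma B.3 to $h-f_*$ with $\Psi(x)=k(x,\cdot)$. Outside a third event of probability at most $\delta/3$,

$$\|\mathrm{term(B)}\|_\rho^2\le2\|\bar f-h\|_\rho^2+2\|h-f_*\|_\rho^2\le\tfrac52R^2\lambda+6R^2\kappa^2\sqrt{t/N}\le3R^2\lambda+\frac{18R^2\kappa^4t}{N\lambda}.$$

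Adding the two bounds completes the proof. ∎

The condition on $P$ is still weaker than that of Khanduri et al. (2022). Their theorem thus holds for the estimator (3) without Assumption PD.

## D THE ROLE OF ASSUMPTION 4

The main text of Khanduri et al. (2022) asks only for a minimizer $f_{\mathcal H}$ of $\mathcal L$ over $\mathcal H$. Their appendix treats this as implying $f_{\mathcal H}=f_*$, and their proof uses the equality. In general it is an additional condition. We show that the RF rate survives without it and that the GIP rate does not.

**Proposition D.1.** *For an RF kernel, replace Assumption 4 by the existence of a minimizer with $\|f_{\mathcal H}\|_{\mathcal H}\le R$. Then Corollary 1 holds with the bound $65R^2\kappa^6t^{3/2}/\sqrt N$.*

*Proof.* Use $f_{\mathcal H}$ in place of $f_*$ in (8). The residual $\varepsilon=y-f_{\mathcal H}(x)$ satisfies $|\varepsilon|\le2\kappa R$, and optimality gives $\mathbb E[\varepsilon k(x,\cdot)]=0$. Since $\mathbb E_\omega k_P=k$,

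$$\mathbb E_\omega\big\|\mathbb E[\varepsilon k_P(x,\cdot)]\big\|_{\mathcal H_P}^2=\big\|\mathbb E[\varepsilon k(x,\cdot)]\big\|_{\mathcal H}^2=0.$$

So, for almost every sketch, $\varepsilon$ is orthogonal to both $\mathcal H$ and $\mathcal H_P$, and the excess risk equals $\frac12\|\hat f_P-f_{\mathcal H}\|_\rho^2$.

Lemmas 4.1 and B.5 are unchanged. Let $\nu=\mathrm{term(A)}$ and $\boldsymbol\varepsilon=(\varepsilon_i)_i$. Hoeffding's inequality in $\mathcal H_P$ gives, with probability at least $1-\delta/3$,

$$\|\nu\|_N^2+\lambda\|\nu\|_{\mathcal H_P}^2=\frac1N\boldsymbol\varepsilon^T\mathbf K_P\mathbf A^{-1}\boldsymbol\varepsilon\le\frac1\lambda\Big\|\frac1N\sum_i\varepsilon_ik_P(x_i,\cdot)\Big\|_{\mathcal H_P}^2\le\frac{8R^2\kappa^4t}{N\lambda}.$$

The event of Lemma B.3 already used in Lemma B.5 also covers $w=(\nu,0)$. At $\lambda=1/\sqrt N$ it gives $\|\nu\|_\rho^2\le48R^2\kappa^6t^{3/2}/\sqrt N$. Adding the bound of Lemma B.5 finishes the proof. ∎

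**Proposition D.2.** *There is a fixed GIP problem satisfying Assumptions 1–3 and PD, in which $\mathcal L$ has a minimizer over $\mathcal H$, with the following property. For every $c>0$ there is a sequence $N\to\infty$, with $P\ge cN$ and $\lambda=1/\sqrt N$, along which $\sqrt N$ times the excess risk tends to infinity on events of probability at least $0.15$.*

*Proof.* Let $\mathcal X=\{r_0,r_1,\dots\}$ consist of distinct points of $[1,2]$, with $\rho(\{r_j\})=2^{-j-1}$. Give $r_j$ the deterministic label $8^{-j}$. All angles are zero, and $\psi_P$ takes a single random value $\theta$. By the central limit theorem, $\sqrt P\,\theta$ converges in law to $\pi|Z|$, where $Z$ is standard normal.

For $j\ge1$, let $s_j=1000^{-j}$, and let $\tau_j(\theta)$ be the distance from $\theta$ to the complement of $[s_j,4s_j]$. Using the standard basis $(e_j)$ of $\ell_2$, define

$$\varphi_\theta(r_j)=4^{-j}e_j\ \ (j\ge1),\qquad\varphi_\theta(r_0)=-\sum_{j\ge1}4^j\tau_j(\theta)e_j.$$

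Set $\varphi_\theta=0$ outside $\mathcal X$, and let $g(\theta,r,r')=\langle\varphi_\theta(r),\varphi_\theta(r')\rangle$. The only entries that vary with $\theta$ are $-\tau_j(\theta)$ and $\sum_j16^j\tau_j(\theta)^2$. Thus Assumptions 1–3 and PD hold with $\kappa=G=R=1$.

Every function in $\mathcal H$ vanishes at $r_0$, and the weight vector $\sum_j2^{-j}e_j$ fits all the other labels. It is therefore a minimizer, with loss $1/4$.

Take $P=s_j^{-2}$ and $N=\lfloor P/c\rfloor$, and let $j\to\infty$. The probability that $\theta\in[2s_j,3s_j]$ tends to $\Pr(2\le\pi|Z|\le3)>0.18$. On this event, $\tau=\tau_j(\theta)\in[s_j,\frac32s_j]$ and all other $\tau_i$ vanish, so the ridge problem separates by coordinates. If $\hat p_i$ is the empirical frequency of $r_i$, the $j$th fitted weight is

$$\hat w_j=\frac{\hat p_j32^{-j}-\hat p_04^j\tau}{\hat p_j16^{-j}+\hat p_016^j\tau^2+\lambda}.$$

Here $2^{j+1}\hat p_j\to1$ in probability, and $\tau,\lambda=\mathcal O(1000^{-j})$. Hence $2^j\hat w_j\to1$ in probability on this event. Since $\hat f_P(r_0)=-4^j\tau\hat w_j$, the excess risk is at least

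$$\tfrac14(1+4^j\tau\hat w_j)^2-\tfrac14\ge2^{j-2}s_j$$

with probability at least $0.15$ for all large $j$. As $s_j\sqrt N\to c^{-1/2}$, the claim follows. ∎
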